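# Learning Forces Inheritance: Sharp Limits of Undetected Data Misappropriation in Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for data misappropriation look for a victim's watermark in the output of a suspect language model. Their power guarantees assume that the suspect has inherited the watermark, although a suspect can train so as to avoid it. We remove this assumption. The suspect may make unlimited adaptive queries and run any algorithm. Its goal may be any criterion that an uninformed model meets with probability at most $e^{-L}$. We first show that detection against all such suspects reduces, by an exact duality, to a small-set expansion problem. We then analyze the unmodified Gumbel-max watermark under Gaussian uncertainty about the logits attached to its hash windows. There is a level-$\alpha$ test under which every suspect succeeds undetected with probability at most $\Phi(z_\alpha-\sqrt{2L}/\Lambda)+o(1)$, where $\Lambda^2$ is the largest signal-to-noise ratio in a single direction. This bound is free of the model dimension and is attained. No unbiased watermark lowers the resulting worst-case threshold on $L$ by more than a factor of four. For a table with $j$ tokens of context, Gumbel-max forces inheritance for all window lengths from $j$ to $2j$, whereas the red-green-list watermark can be removed at no loss once the length exceeds $j$.

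## 1 Introduction

A large language model (LLM) can be imitated by training a second model on its outputs. Watermarking is the main statistical tool for exposing this practice. The victim samples its tokens with a secret key, and a detector later tests whether the suspect's output depends on that key. Cai, Li and Zhang [7] formalized the task as *data misappropriation detection* and derived optimal tests under complete and partial inheritance. Both settings assume that the suspect's next-token prediction (NTP) distribution stays close to the victim's *watermarked* distribution. The motivation given in [7] is that a learner cannot separate the watermark from what it wants to learn.

This premise has not been proved, and the evidence is mixed. Ordinary fine-tuning transmits watermarks [13, 21], but a suspect that estimates the watermark can cancel it well enough to defeat standard detectors [16, 20]. In this article we ask: *How much can a suspect learn from a watermarked LLM without becoming detectable, when its algorithm is arbitrary?*

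First, we give a framework with no model of inheritance. We measure the difficulty of the suspect's goal by a number $L$ of nats, meaning that no fixed output achieves it with probability above $e^{-L}$. We prove a duality that reduces detection to small-set expansion of the channel from the victim's parameters to the suspect's observations.

Second, we prove that the Gumbel-max watermark [1] forces inheritance. The suspect only ever sees the sum of the logits and the Gumbel noise, so further queries cannot separate the two. Type I error $\alpha$ and type II error $\beta$ are achievable against all suspects once $L$ exceeds, asymptotically,
$$L^*=\tfrac12\Lambda^2\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\}^2. \tag{1}$$
Here $\Lambda^2$ is the signal-to-noise ratio in the single most informative direction. The number of unknown parameters does not enter. We also give a finite-sample bound, the two error exponents, and an explicit test for a large class of criteria.

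Third, we establish optimality. We construct a criterion and a suspect for which no test improves on (1) or on the exponents. We also show that no unbiased watermark using the same windows has a worst-case threshold below $L^*/4$.

Finally, we separate the two watermarks studied in [7]. Suppose the unknown logits depend on the last $j$ tokens and the key depends on the last $k\ge j$ tokens. Under Gumbel-max, learning a fixed fraction of the table is always detected if $k\le2j$, and can go undetected if $k\ge2j+2$. Under the red-green-list watermark [17], the whole table can be taken undetected as soon as $k\ge j+1$.

Several lines of work are related to ours. The power guarantees in [7, 19] concern text that follows the watermarked distribution exactly or approximately. Li [18] analyzes passive students that mix exact copies of their teachers, and leaves imperfect learning open. Xu et al. [24] control the type I error under a key-independence null like ours and study power empirically. Ghazi et al. [11] study the prevention of distillation, not its detection. The removal attack of [25] needs a quality oracle, which is information our suspect does not have.

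The closest unremovability result is due to Christ et al. [8]. They add Gaussian noise to the output biases and prove a Euclidean removal cost when the adversary's posterior is Gaussian. The idea that uncertainty about a model protects its watermark appears there. In comparison, we leave the model unchanged, allow every success criterion, and obtain sharp constants with matching attacks. Our explicit test is in the spirit of fingerprinting and score attacks [5, 6, 10]. An undetectable suspect resembles a perfectly generalizing learner [9], and isoperimetry was used for the related notion of replicability in [15]. To our knowledge, no earlier result forces inheritance of a standard sampling watermark by arbitrary learners.

Section 2 describes the setup and Section 3 develops the general framework. Sections 4 and 5 treat the two watermarks. All proofs are in the appendix.

## 2 Problem Setup

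Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\rho_\alpha=\sqrt{2\log(1/\alpha)}$. The Euclidean norm is $\|\cdot\|$.

We keep the three roles of [7]. The *victim* has vocabulary $[m]$, a countable set of contexts $x$, and unwatermarked NTP distributions
$$P_\xi(\omega\mid x)\propto\exp\{\ell_\xi(x,\omega)\},\qquad \xi\sim N(0,I_d).$$
The family $\{\ell_\xi\}$ is public, and $\xi$ represents what the suspect does not know. We write $\mathbb E_\xi$ for expectation with $\xi$ held fixed. The secret key $\zeta$ is independent of $\xi$. As in [7], distinct inputs to the hash function receive independent keys.

The *suspect* knows the watermarking scheme but not $(\xi,\zeta)$. It collects data from the victim and produces an output $q$ in a countable set $\mathcal Q$. This may be a file of weights. It may also be just the text returned to prompts chosen independently of $(\xi,\zeta)$. Querying, training, paraphrasing and watermark removal are all part of the suspect's algorithm, which is unrestricted.

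The *detector* observes $(q,\xi,\zeta)$. It does not know the suspect's algorithm or queries.

We call $V=V(\xi,\zeta)$ a *view* if, for every suspect, $q$ is conditionally independent of $(\xi,\zeta)$ given $V$. Thus a view contains everything a suspect could extract.

A suspect that discards its data cannot be detected, so we must say what counts as having learned something.

**Definition 1 (Success criterion).** A criterion is a family $(A_q)_{q\in\mathcal Q}$ of Borel subsets of $\mathbb R^d$. The output $q$ *succeeds* if $\xi\in A_q$. The criterion has *difficulty* $L>\log2$ if $\mathbb P(\xi\in A_q)\le e^{-L}$ for every fixed $q$. We set $t=\Phi^{-1}(1-e^{-L})$, so that $t^2\sim2L$ as $L\to\infty$.

Two examples illustrate the definition.

*Resemblance of text.* Let $q$ be a text and let $\bar P(q)=\mathbb E P_\xi(q)$ be its probability under the uninformed model. Say that $q$ succeeds if $P_\xi(q)\ge e^L\bar P(q)$. By Markov's inequality, this criterion has difficulty $L$. It refers only to the *unwatermarked* victim.

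*Recovery of parameters.* Let $q\in\mathbb Q^d$ and $\epsilon\in(0,1)$, and say that $q$ succeeds if
$$\|q-\xi\|^2\le\|\xi\|^2-\epsilon d. \tag{2}$$
Then $2\langle q,\xi\rangle\ge\|q\|^2+\epsilon d$, so $q\ne0$ and $\langle q/\|q\|,\xi\rangle\ge\sqrt{\epsilon d}$. Hence we may take $t=\sqrt{\epsilon d}$.

## 3 A Testing Framework for Arbitrary Suspects

### 3.1 Hypotheses and duality

We test
$$\mathcal H_0:\ q\text{ is independent of }\zeta\text{ given }\xi,\qquad \mathcal H_1:\ q\text{ is a successful output of some suspect}.$$
The null includes an innocent model identical to $P_\xi$, so similarity to the victim is never evidence by itself. A test $\psi(q,\xi,\zeta)\in[0,1]$ has *level* $\alpha$ if $\mathbb E_\xi\psi(q,\xi,\zeta)\le\alpha$ for all fixed $q$ and $\xi$. The minimax type II error is
$$\beta^*(\alpha)=\inf_{\psi\text{ of level }\alpha}\ \sup_{\text{suspects}}\ \mathbb E\big[\mathbf 1\{\xi\in A_q\}\{1-\psi(q,\xi,\zeta)\}\big].$$
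This is the probability of succeeding and going undetected.

For a view $V$ and a Borel set $A$, define
$$\kappa_\alpha(A)=\sup_g\frac{\mathbb E\big[\mathbf 1\{\xi\in A\}\{\mathbb E_\xi g(V)-\alpha\}_+\big]}{\mathbb E g(V)},$$
where $g$ ranges over $[0,1]$-valued functions with $\mathbb Eg(V)>0$. This quantity is small when any set of views that is likely under parameters in $A$ receives most of its probability from outside $A$.

**Theorem 1 (Detection as small-set expansion).** For every Borel set $A$,
$$\min_\psi\ \operatorname{ess\,sup}\ \mathbb E\big[\mathbf 1\{\xi\in A\}\{1-\psi(\xi,V)\}\mid V\big]=\kappa_\alpha(A),$$
where the minimum is over level-$\alpha$ tests $\psi(\xi,V)$. Consequently, $\beta^*(\alpha)\le\sup_q\kappa_\alpha(A_q)$.

The argument is a continuous analogue of Hakimi's orientation theorem [14], in the style of Strassen [22]. Because the guarantee holds conditionally on the view, one test serves against all suspects. If a suspect also obtains $h$ arbitrary bits about $(\xi,\zeta)$, summing over their values shows that the bound grows by a factor of at most $2^h$.

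### 3.2 Upper bounds on the type II error

We bound $\kappa_\alpha$ using only the one-dimensional projections of the score of the view.

**Definition 2 (Regular view).** A view is *$(\Lambda,\tau)$-regular* if the following conditions hold.

1. Its conditional laws given $\xi$ are mutually absolutely continuous, and $\xi\mapsto\mathbb E_\xi g(V)$ is continuously differentiable for every bounded $g$.
2. For each $\xi$ and unit vector $u$, there is a finite sum $Y=\sum_iY_i$ such that $\partial_u\mathbb E_\xi g(V)=\mathbb E_\xi[g(V)Y]$ for all bounded $g$.
3. Given $\xi$, the $Y_i$ are independent and centered, with variances $\sigma_i^2$ satisfying
$$\sum_i\sigma_i^2\le\Lambda^2,\qquad \mathbb E_\xi|Y_i|^3\le3\tau\sigma_i^2,\qquad \log\mathbb E_\xi e^{\lambda Y_i}\le\frac{\sigma_i^2\lambda^2}{2(1-\tau\lambda)}\quad(0\le\lambda<1/\tau).$$

**Theorem 2 (Type II error).** Suppose there is a $(\Lambda,\tau)$-regular view and the criterion has difficulty $L$.

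(a) (Finite sample). Let $\nu>0$ solve $t=\nu(\Lambda+\sqrt2+\tau\nu/2)$. If $\nu\ge\rho_\alpha$, then
$$\beta^*(\alpha)\le\sqrt{\pi\log(1/\alpha)}\,\exp\{-(\nu-\rho_\alpha)^2/2\}.$$

(b) (Limiting error curve). If $\Lambda\to\infty$, $\tau/\Lambda\to0$ and $\sqrt{2L}/\Lambda\to\mu\in(0,\infty)$, then for fixed $\alpha$,
$$\limsup\beta^*(\alpha)\le\Phi(z_\alpha-\mu).$$

(c) (Error exponents). If $\Lambda\to\infty$, $L/\Lambda^2\to\infty$ and $\tau\sqrt L/\Lambda^2\to0$, then for fixed type I error and for the sum of the two errors, respectively,
$$\limsup\frac{\Lambda^2}{L}\log\beta^*(\alpha)\le-1,\qquad \limsup\frac{\Lambda^2}{L}\log\inf_\alpha\{\alpha+\beta^*(\alpha)\}\le-\frac14.$$

In (b) and (c), the dimension $d$ and the criterion may vary arbitrarily.

A first application covers all parameters of an arbitrary smooth network, when the victim releases a fixed corpus.

**Corollary 1 (Released corpus).** Suppose the suspect's only data are finitely many documents, each of at most $T$ tokens, generated from fixed prompts by Gumbel-max sampling with a fresh key at each position. Suppose the logits are continuously differentiable in $\xi$, with $\|\nabla_\xi\ell_\xi(x,\omega)\|\le B$. Suppose the Fisher information matrix of the corpus has operator norm at most $\Lambda^2$ for all $\xi$. Then Theorem 2 applies with $\tau=BT$.

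The corpus may be informative in very many directions. What can be taken from it undetected is nevertheless controlled by its largest Fisher eigenvalue.

### 3.3 A lower bound

Suppose $(\xi,\zeta)$ consists of $S$ i.i.d. blocks $(\xi_s,\zeta_s)$. Fix a unit vector $e$ and put $\eta_s=\langle e,\xi_s\rangle$. The criterion
$$\mathcal Q=\{-1,1\}^S,\qquad A_q=\Big\{\xi:\ \sum_sq_s\eta_s\ge t\sqrt S\Big\} \tag{3}$$
has difficulty exactly $L$.

**Theorem 3 (An evading suspect).** Suppose the suspect can compute $X_s=X(\xi_s,\zeta_s)$ for every $s$, where $\mathbb EX_s^2<\infty$ and $\mathbb E[\eta_sX_s]>0$. Let
$$v=\frac{\mathbb E\operatorname{Var}(X_s\mid\xi_s)}{(\mathbb E[\eta_sX_s])^2}>0.$$
Then, for criterion (3) and every $y\ge0$,
$$\liminf_{S\to\infty}\beta^*(\alpha)\ge\Phi(y)\,\Phi\big(z_\alpha-(t+y)\sqrt v\big).$$

The suspect in the proof takes a small amount of information from each block.

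## 4 Analysis of Gumbel-max Watermark

### 4.1 Inheritance under unlimited queries

Let $c(x)$ be the hash window of the context $x$, where $c$ maps onto a finite set $\mathcal C$. The key consists of i.i.d. uniform variables $U_{c,\omega}$ on $(0,1)$. At context $x$, the victim returns the token
$$\arg\max_\omega\ \frac{\log U_{c(x),\omega}}{P_\xi(\omega\mid x)}.$$
The suspect may make countably many adaptive queries. We consider logits
$$\ell_\xi(x,\omega)=\ell_0(x,\omega)+b_{c(x),\omega}(\xi). \tag{4}$$
The base model $\ell_0$ is arbitrary and may depend on the whole context. The map $b:\mathbb R^d\to\mathbb R^{\mathcal C\times[m]}$ is continuously differentiable, and its Jacobian satisfies
$$\|Db(\xi)u\|\le\Lambda,\qquad\|Db(\xi)u\|_\infty\le\tau\qquad\text{for all }\xi\text{ and unit }u. \tag{5}$$

Our main example is the *pooled model*. The windows are split into $S$ states of $R$ windows each, and $b_{c,\omega}=\tau\xi_{s(c),\omega}$, where $s(c)$ is the state of $c$. Then $d=Sm$ and $\Lambda^2=R\tau^2$. If the window is the last $k$ tokens and the state is the last $j\le k$ tokens, then $S=m^j$ and $R=m^{k-j}$.

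**Theorem 4 (Forced inheritance).** Under (4) and (5), the array
$$V_{c,\omega}=b_{c,\omega}(\xi)-\log(-\log U_{c,\omega})$$
is a $(\Lambda,\tau)$-regular view. Hence all bounds of Theorem 2 hold for the Gumbel-max watermark, for every base model and every criterion of difficulty $L$, against all suspects with unlimited queries.

Solving $\Phi(z_\alpha-\mu)=\beta$ gives (1). For illustration, take $m=50{,}000$, $j=1$, $k=2$, $\tau=0.1$, $\alpha=10^{-3}$ and $\beta=0.1$. The table has $2.5\times10^9$ unknown entries. Formula (1) gives about $4{,}800$ nats, and Theorem 2(a) shows that $L=12{,}300$ suffices.

The scope of the theorem deserves two comments. First, it protects the part of the model that is a function of the window and the token. Other parameters are treated as known to the suspect; Corollary 1 covers them for a fixed corpus. Second, the interface must return only watermarked tokens, at a fixed temperature. Answers at two temperatures under the same key are not determined by $V$.

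### 4.2 Test statistic and rejection threshold

The test in Theorem 1 comes from a separation argument, and we do not claim that it is efficiently computable. An explicit test is available when $b(\xi)=\Psi\xi$ is linear and
$$A_q\subseteq\{\xi:\langle u_q,\xi\rangle\ge t\} \tag{6}$$
for unit vectors $u_q$. Criteria (2) and (3) both have this form. Given $\lambda>0$, put $w=\Psi u_q$ and
$$T_q=\sum_{c,\omega}(1-e^{-\lambda w_{c,\omega}})(1+\log U_{c,\omega}),\qquad \Gamma=\lambda e^{\lambda\tau}\big(\Lambda\rho_\alpha+\tau\rho_\alpha^2/2\big).$$

**Theorem 5 (Explicit test).** Under (4)–(6) with linear $b$, the test $\mathbf 1\{T_q\ge\Gamma\}$ has level $\alpha$. Against every suspect, its type II error is at most
$$\exp\Big\{-\lambda t+\frac{\lambda^2}{2}\big(1+e^{\lambda\tau}\Lambda^2\big)+\Gamma\Big\}. \tag{7}$$
With $\lambda=(t-\Lambda\rho_\alpha)/\Lambda^2$, it attains both exponents of Theorem 2(c), taking $\rho_\alpha=t/(2\Lambda)$ for the sum of errors.

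The statistic uses the score $\log U$, which serves as a baseline in [7]. In the pooled model, it sums that score over *all* windows of a state, including windows that never occur in the suspect's text.

### 4.3 Optimality

Call the interface *steerable* if $\{\ell_0(x,\cdot):c(x)=c\}$ is dense in $\mathbb R^m$ for each $c$. This holds, for example, when a user may supply a logit bias that is applied before watermarking. Theorems 4 and 5 cover such interfaces.

An *unbiased watermark* draws the token from $\mathcal S(P_\xi(\cdot\mid x),\zeta_{c(x)})$, where the $\zeta_c$ are i.i.d. and $\mathbb E\mathcal S(P,\zeta_c)=P$ for every $P$.

**Theorem 6 (Optimality).** Consider the pooled model with $R\ge2$, criterion (3) for a suitable $e$, and any $y\ge0$.

(a) (Among all tests). For Gumbel-max with a steerable interface and $m$ sufficiently large in terms of $(R,\tau)$,
$$\liminf_{S\to\infty}\beta^*(\alpha)\ge\Phi(y)\,\Phi\Big(z_\alpha-\frac{t+y}{\tau\sqrt{R-1}}\Big).$$
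Consequently, when $m$ and $S$ grow fast enough, the three bounds in Theorem 2(b) and (c) hold as limits with equality.

(b) (Among all unbiased watermarks). Let $m=2$, $\ell_0=0$ and $\tau\le1$. For every unbiased watermark,
$$\liminf_{S\to\infty}\beta^*(\alpha)\ge\Phi(y)\,\Phi\Big(z_\alpha-\frac{2(t+y)}{\Lambda\sqrt{2-\tau^2}}\Big).$$

By (b), the worst-case threshold of any unbiased watermark is asymptotically at least $(2-\tau^2)L^*/4$. Gumbel-max is therefore optimal within a factor of four for $\tau\le1$, and within a factor of two as $\tau\to0$. Both parts concern the worst case over criteria and base models. A particular criterion may be detectable at a smaller $L$.

**Theorem 7 (Window length).** Consider Gumbel-max in the pooled model with $S=m^j$, $R=m^{k-j}$ and criterion (2). Fix $j\le k$, $\tau$, $\epsilon$ and $\alpha$, and let $m\to\infty$.

(a) If $k\le2j$, then $\beta^*(\alpha)\to0$, and the test of Theorem 5 achieves this.

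(b) If the interface is steerable and $k>j$, then some suspect succeeds with probability tending to one. If moreover $k\ge2j+2$, then $\beta^*(\alpha)\to1-\alpha$.

Thus, for $j<k\le2j$, a suspect with a steerable interface can learn the table but cannot hide that it did. This holds although its output has only $j$ tokens of context and cannot represent the watermarking rule.

## 5 Analysis of Red-green-list Watermark

For this watermark, the key of window $c$ is a uniformly random green list $D_c\subset[m]$ of size $\gamma m$, where $2\le\gamma m\le m-1$. The victim adds $\delta\in(0,\infty]$ to the green logits and then samples. The case $\delta=\infty$, which samples only from the green list, is the one analyzed in [7].

**Theorem 8 (Inheritance is not forced).** Consider the pooled model with any base model, and put $a_\gamma=\min\{\gamma(1-\gamma),\gamma^2/2\}$. There is a suspect that recovers $P_\xi$ exactly with probability at least $1-2de^{-a_\gamma R}$. Hence, if some procedure given $P_\xi$ meets the criterion with probability $p_0$, then
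$$\beta^*(\alpha)\ge(1-\alpha)p_0-2de^{-a_\gamma R}.$$
In particular, in the setting of Theorem 7 with $\gamma$ fixed, $\beta^*(\alpha)\to1-\alpha$ for every $k\ge j+1$.

The attack is an idealized form of watermark stealing and neutralization [16, 20]. The green-list perturbation is discrete, so order $\log d$ windows per state suffice to cancel it exactly. Gumbel noise can only be averaged. By (7) with $\lambda=1/\Lambda$, hiding it under criterion (2) requires $R$ to be at least of order $d$.

## Appendix A. Proofs for the General Framework in Section 3

### A.1 Proof of Theorem 1

Write $\kappa=\kappa_\alpha(A)$ and $\mathbf 1_A=\mathbf 1\{\xi\in A\}$.

*The minimum is at least $\kappa$.* Suppose $\psi$ has level $\alpha$ and $\mathbb E[\mathbf 1_A(1-\psi)\mid V]\le\beta$ almost surely. Given $g$, let $A'=A\cap\{\mathbb E_\xi g>\alpha\}$. Then
$$\mathbb E[\mathbf 1_{A'}g]\le\mathbb E[\mathbf 1_{A'}\psi]+\mathbb E[g\mathbf 1_A(1-\psi)]\le\alpha\mathbb P(\xi\in A')+\beta\,\mathbb Eg.$$
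Rearranging gives $\kappa\le\beta$.

*The value $\kappa$ is attained.* In $L^2(\xi)\times L^2(V)$, consider the set
$$\mathcal K=\big\{\big(\mathbb E_\xi\psi,\ \mathbb E[\mathbf 1_A(1-\psi)\mid V]\big):\ 0\le\psi(\xi,V)\le1\big\}.$$
It is a continuous affine image of a closed, bounded, convex subset of $L^2(\xi,V)$. Hence it is convex and weakly compact. Suppose it is disjoint from the closed convex set $\mathcal D=\{(f_1,f_2):f_1\le\alpha,\ f_2\le\kappa\}$.

Strict separation then gives square-integrable functions $u(\xi)$ and $w(V)$. They are nonnegative because the separating functional is bounded above on $\mathcal D$, and they satisfy
$$\alpha\mathbb Eu+\kappa\mathbb Ew<\inf_\psi\mathbb E[u\psi+w\mathbf 1_A(1-\psi)]=\mathbb E[\mathbf 1_A\min(u,w)]. \tag{8}$$
On the other hand, for $r>0$, the definition of $\kappa$ with $g=\mathbf 1\{w>r\}$ gives
$$\mathbb P(\xi\in A,\,u>r,\,w>r)\le\alpha\mathbb P(u>r)+\mathbb E[\mathbf 1_A(\mathbb E_\xi g-\alpha)_+]\le\alpha\mathbb P(u>r)+\kappa\mathbb P(w>r).$$
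Integrating over $r$ contradicts (8). So $\mathcal K$ meets $\mathcal D$. Setting the resulting $\psi$ to zero on a null set of $\xi$ makes its level at most $\alpha$ for every $\xi$.

*The bound on $\beta^*$.* Let $\psi_q$ be this test for $A_q$, and apply $\psi_q$ when the output is $q$. For any suspect, let $g_q(V)$ be the conditional probability of output $q$. The type II error is
$$\sum_q\mathbb E[g_q(V)\mathbf 1_{A_q}(1-\psi_q)]\le\sum_q\kappa_\alpha(A_q)\,\mathbb Eg_q(V)\le\sup_q\kappa_\alpha(A_q).\qquad\square$$

### A.2 Proof of Theorem 2

We use two published results.

* *Gaussian isoperimetry* [2, 23]. If a Borel set has standard Gaussian measure at least $\Phi(a)$, then its closed $r$-neighborhood has measure at least $\Phi(a+r)$.
* *The mean central limit theorem* [12]. Let $Y$ be a sum of independent centered variables $Y_i$ with total variance $\sigma^2>0$, and let $Z\sim N(0,1)$. For every 1-Lipschitz $F$, we have $|\mathbb EF(Y)-\mathbb EF(\sigma Z)|\le C_0\sigma^{-2}\sum_i\mathbb E|Y_i|^3$, where $C_0$ is an absolute constant.

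For additive Gaussian noise, one could bound $\kappa_\alpha$ by Borell's noise stability theorem [3]. The following two lemmas take its place for a general regular view.

**Lemma 1.** Let $0\le g\le1$, and suppose $f(\xi)=\mathbb E_\xi g(V)$ takes values in $(0,1)$. Put $h_1=\sqrt{2\log(1/f)}$ and $h_2=\Phi^{-1}(f)$. Then
$$\|\nabla h_1\|\le\Lambda+\tau h_1/2,\qquad\|\nabla h_2\|\le\Lambda+3C_0\tau/\phi(h_2).$$

*Proof.* Fix $\xi$ and a unit vector $u$, so that $\partial_uf=\mathbb E_\xi[gY]$. Jensen's inequality under the density $g/f$ gives $\exp(\lambda\,\partial_uf/f)\le\mathbb E_\xi e^{\lambda Y}/f$. Therefore
$$\frac{\partial_uf}{f}\le\inf_{0<\lambda<1/\tau}\Big\{\frac{\Lambda^2\lambda}{2(1-\tau\lambda)}+\frac{h_1^2}{2\lambda}\Big\}=\Lambda h_1+\frac{\tau h_1^2}{2}.$$
Since $\|\nabla h_1\|=\|\nabla f\|/(fh_1)$, the first bound follows.

For the second, let $\sigma^2=\mathbb E_\xi Y^2$, which we may assume is positive. Because $0\le g\le1$, we have $gY\le(Y+\sigma h_2)_+-\sigma h_2g$. Also $\mathbb E(Z+h_2)_+=\phi(h_2)+h_2f$. The mean central limit theorem now gives $\partial_uf\le\sigma\phi(h_2)+3C_0\tau$. Divide by $\phi(h_2)$. $\square$

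**Lemma 2.** Let $h$ be continuously differentiable on $\mathbb R^d$, with $\|\nabla h\|\le M$ on $\{a\le h\le a'\}$, where $a\le a'$. Put $r=(a'-a)/M$ and $p=\bar\Phi(t)$. Then
$$\min\{\mathbb P(h\ge a'),\,p\}\le e^{-tr+r^2/2}\,\mathbb P(h\ge a).$$

*Proof.* Along any segment, $h$ needs length at least $r$ to fall from $a'$ to $a$. So the $r$-neighborhood of $\{h\ge a'\}$ lies in $\{h\ge a\}$. If the left side of the claim is positive, write it as $\bar\Phi(t')$ with $t'\ge t$. Isoperimetry gives
$$\mathbb P(h\ge a)\ge\bar\Phi(t'-r)=\int_{t'}^\infty\phi(y)e^{yr-r^2/2}\,dy\ge e^{tr-r^2/2}\,\bar\Phi(t').\qquad\square$$

We now prove the theorem. Fix $A$ with $\mathbb P(\xi\in A)\le p=e^{-L}$, fix $g$ with $\mathbb Eg>0$, and let $f=\mathbb E_\xi g$. By Theorem 1, it suffices to bound $N/\mathbb Ef$ uniformly, where
$$N=\mathbb E[\mathbf 1_A(f-\alpha)_+]\le\int_\alpha^1\min\{\mathbb P(f\ge\theta),\,p\}\,d\theta. \tag{9}$$
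Mutual absolute continuity gives $f>0$ everywhere. Multiplying $g$ by a constant that increases to one, we may also assume $f<1$.

**Part (a).** Let $M=\Lambda+\tau\nu/2+1/\sqrt2$. Then $t=\nu(M+1/\sqrt2)\ge\nu M+\nu/(2M)$. For $0<y\le\nu$ and $r=(\nu-y)/M$, it follows that
$$tr-r^2/2\ge r\nu M=\nu(\nu-y).$$
By Lemma 1, we may apply Lemma 2 to $-h_1$ on $[-\nu,-y]$. Together with Markov's inequality, this gives
$$\min\{\mathbb P(f\ge e^{-y^2/2}),\,p\}\le e^{-\nu(\nu-y)}\,\mathbb P(f\ge e^{-\nu^2/2})\le e^{\nu y-\nu^2/2}\,\mathbb Ef.$$
Substituting $\theta=e^{-y^2/2}$ in (9),
$$\frac N{\mathbb Ef}\le\int_0^{\rho_\alpha}y\,e^{-(\nu-y)^2/2}\,dy\le\sqrt{2\pi}\,\rho_\alpha\,\bar\Phi(\nu-\rho_\alpha).$$
The claim follows from $\bar\Phi(a)\le e^{-a^2/2}/2$ for $a\ge0$.

**Part (b).** Fix $B>|z_\alpha|$. Put $M=\Lambda+3C_0\tau/\phi(B)$ and $\mu'=t/M-B/M^2$. Then $\mu'\to\mu$, so eventually $\mu'>0$. Let $H(z)=\mathbb P(h_2\ge z)$ and $H_p=\min(H,p)$. Lemmas 1 and 2 give
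$$H_p(z)\,e^{\mu'z}\le H(z')\,e^{\mu'z'}\qquad(-B\le z'\le z\le B). \tag{10}$$
Define
$$N_1=\int_{-z_\alpha}^\infty H_p\,\phi,\qquad N_0=\int_{-\infty}^{-z_\alpha}H\,\phi.$$
Then $N\le N_1$ by (9), and $\mathbb Ef=\int H\phi\ge N_0+N_1$.

Let $K$ be the supremum of $H_p(z)e^{\mu'z}$ over $[-z_\alpha,B]$. If $K=0$, then $N=0$. Otherwise, (10) gives $H(z')\ge Ke^{-\mu'z'}$ on $[-B,-z_\alpha]$. Also $H_p(z)\le H_p(B)\le K$ for $z>B$. Hence
$$N_1\le Ke^{\mu'^2/2}\{\Phi(z_\alpha-\mu')+\bar\Phi(B)\},\qquad N_0\ge Ke^{\mu'^2/2}\{\bar\Phi(z_\alpha-\mu')-\Phi(\mu'-B)\}.$$
It follows that
$$\frac N{\mathbb Ef}\le\frac{N_1}{N_0+N_1}\le\frac{\Phi(z_\alpha-\mu')+\bar\Phi(B)}{1+\bar\Phi(B)-\Phi(\mu'-B)}.$$
The right side does not depend on $A$, $g$ or $d$. Take the limit in the theorem, and then let $B\to\infty$.

**Part (c).** Since $\nu\le t/\Lambda$, we have $\tau\nu/\Lambda\to0$. Therefore $\nu\sim t/\Lambda$ and $\nu^2/2\sim L/\Lambda^2$. Apply (a) with $\alpha$ fixed for the first claim, and with $\alpha=e^{-\nu^2/8}$ for the second. $\square$

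### A.3 Proof of Corollary 1

The corpus is a function of $(\xi,\zeta)$ and is a view. Because the keys are fresh, its documents are independent samples from $P_\xi$ given $\xi$. There are finitely many possible corpora, each with a positive and continuously differentiable probability.

Let $Y_i$ be the derivative in direction $u$ of the log-likelihood of document $i$. These variables are independent and centered, and their total variance is at most $\Lambda^2$. Each token contributes at most $2B$ in absolute value, so $|Y_i|\le2BT\le3\tau$. This gives the third-moment condition. The bound on the moment generating function is Bernstein's inequality for bounded variables [4, Section 2.8]. $\square$

### A.4 Proof of Theorem 3

Truncations of $X_s$ converge in $L^2$, and the claimed bound is continuous in $v$. We may therefore assume that $X_s$ is bounded, and rescale it so that $\mathbb E[\eta_sX_s]=1$. Let $\varepsilon=(t+y)/\sqrt S$. For large $S$, the suspect draws the signs $q_s$ independently, with
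$$\mathbb P(q_s=\pm1\mid\xi,\zeta)=(1\pm\varepsilon X_s)/2.$$

*Success.* The variables $q_s\eta_s$ are i.i.d. with mean $\varepsilon$, variance $1-\varepsilon^2$ and bounded third absolute moment. Thus $S^{-1/2}\sum_sq_s\eta_s$ converges in law to $N(t+y,1)$. The probability of success tends to $\Phi(y)$.

*Evasion.* Put $\bar X_s=\mathbb E[X_s\mid\xi_s]$. Given $(\xi,q)$, the key has the following density with respect to its unconditional law:
$$D=\prod_s(1+W_s),\qquad W_s=\frac{\varepsilon q_s(X_s-\bar X_s)}{1+\varepsilon q_s\bar X_s}.$$
Hold $(\xi,q)$ fixed, and let $\mathbb E'$ denote expectation over $\zeta$ under its unconditional law. Under $\mathbb E'$, the $W_s$ are independent, centered and uniformly $O(S^{-1/2})$. For almost every sequence $(\xi_s)$, the strong law shows that their total variance tends to $\sigma^2=(t+y)^2v$, uniformly in $q$. Hence
$$\log D=\sum_sW_s-\frac12\sum_sW_s^2+O(S^{-1/2})$$
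converges in law to $N(-\sigma^2/2,\sigma^2)$ along every sequence of outputs $q$.

Let $K=\exp(\sigma z_\alpha-\sigma^2/2)$. Since $(1-\psi)D+K\psi\ge\min(D,K)$, every level-$\alpha$ test satisfies
$$\mathbb E[1-\psi\mid\xi,q]=\mathbb E'[(1-\psi)D]\ge\mathbb E'\min(D,K)-K\alpha.$$
The right side does not involve $\psi$. It converges to $\Phi(z_\alpha-\sigma)$ almost surely, uniformly in $q$. Success is determined by $(\xi,q)$, so bounded convergence gives the stated product. $\square$

## Appendix B. Proofs for the Gumbel-max Watermark in Section 4

Write $i=(c,\omega)$, $E_i=-\log U_i$ and $G_i=-\log E_i$. The $E_i$ are standard exponential, and the $G_i$ have the Gumbel density $\exp(-g-e^{-g})$.

### B.1 Proof of Theorem 4

Maximizing $\log U_{c(x),\omega}/P_\xi(\omega\mid x)$ over $\omega$ is the same as maximizing
$$\ell_\xi(x,\omega)+G_{c(x),\omega}=\ell_0(x,\omega)+V_{c(x),\omega}.$$
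Every answer is therefore determined by the query and $V$, so $V$ is a view.

Given $\xi$, the density of $V$ is
$$\prod_i\exp\{-(V_i-b_i)-e^{-(V_i-b_i)}\}.$$
It is positive, and it forms a regular exponential family with parameters $e^{b_i}$. Expectations of bounded functions are thus smooth in $b$ and may be differentiated under the integral.

With $w=Db(\xi)u$, the directional score is $\sum_iY_i$, where $Y_i=w_i(1-E_i)$. We have $\sigma_i^2=w_i^2$, $\sum_iw_i^2\le\Lambda^2$ and $|w_i|\le\tau$. The remaining conditions of Definition 2 follow from $\mathbb E|1-E_i|^3=12/e-2<3$ and
$$\log\mathbb Ee^{a(1-E_i)}=a-\log(1+a)\le\frac{a^2}{2(1-|a|)}\qquad(|a|<1). \tag{11}$$
$\square$

### B.2 Proof of Theorem 5

*Level.* Fix $q$ and let $a_i=1-e^{-\lambda w_i}$. Then $T_q=\sum_ia_i(1-E_i)$ and $|a_i|\le\lambda e^{\lambda\tau}|w_i|$. By (11), the variable $T_q/(\lambda e^{\lambda\tau})$ has log moment generating function at most $\Lambda^2\theta^2/\{2(1-\tau\theta)\}$ for $0\le\theta<1/\tau$. The Chernoff bound shows that it reaches $\Lambda\rho_\alpha+\tau\rho_\alpha^2/2$ with probability at most $e^{-\rho_\alpha^2/2}=\alpha$.

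*Type II error.* Let $J(\xi,V)$ be the joint density of $(\xi,V)$, and set
$$D=\frac{J(\xi-\lambda u_q,V)}{J(\xi,V)}.$$
Given $(V,q)$, the density of $\xi$ is proportional to $J(\cdot,V)$. Translation invariance of Lebesgue measure therefore gives $\mathbb ED=1$ for every suspect.

With $V$ fixed, replacing $\xi$ by $\xi-\lambda u_q$ replaces $G_i$ by $G_i+\lambda w_i$. Hence
$$\log D=\lambda\langle u_q,\xi\rangle-\frac{\lambda^2}2-\sum_i(e^{-\lambda w_i}-1+\lambda w_i)-T_q.$$
The sum over $i$ is at most $e^{\lambda\tau}\lambda^2\Lambda^2/2$. If the suspect succeeds and is not rejected, then $\langle u_q,\xi\rangle\ge t$ and $T_q<\Gamma$. In that case $D$ is at least the reciprocal of (7), and Markov's inequality proves (7).

*Exponents.* Put $\mu_0=t/\Lambda$, so that $\lambda=(\mu_0-\rho_\alpha)/\Lambda$. In the regime of Theorem 2(c), with $\rho_\alpha\le\mu_0/2$, we have $\lambda\tau\to0$, $\tau\rho_\alpha/\Lambda\to0$ and $\lambda=o(\mu_0)$. The exponent in (7) is then $-(\mu_0-\rho_\alpha)^2/2+o(\mu_0^2)$. Both claims follow because $\mu_0^2/2\sim L/\Lambda^2$. $\square$

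### B.3 Proof of Theorem 6

**Part (a).** With a steerable interface,
$$V_{c,\omega}-V_{c,\omega'}=\sup\{\ell_0(x,\omega')-\ell_0(x,\omega):\ c(x)=c,\ \text{the answer at }x\text{ is }\omega\}.$$
Indeed, the argmax rule bounds every element of the set by the left side. Contexts whose base logits approximate $-V_{c,\cdot}$, slightly raised at $\omega$, come arbitrarily close to equality. So the suspect can compute all differences within a window.

Let $Z_c=(m-1)^{-1}\sum_{\omega\ge2}e^{-V_{c,\omega}}$ and $\eta_s=\xi_{s,1}$. The statistic
$$X_s=-\frac1\tau\log\sum_{c:s(c)=s}\frac{e^{-V_{c,1}}}{Z_c}=\eta_s-\frac1\tau\log\sum_{c:s(c)=s}\frac{E_{c,1}}{Z_c}$$
depends only on those differences. Its last term is independent of $\eta_s$. Thus $\mathbb E[\eta_sX_s]=1$, and
$$v\le\tau^{-2}\operatorname{Var}\Big(\log\sum_{c:s(c)=s}E_{c,1}/Z_c\Big).$$

As $m\to\infty$, we have $\log Z_c\to\tau^2/2$ almost surely. Moreover, $\log Z_c$ lies between $-(m-1)^{-1}\sum_{\omega\ge2}V_{c,\omega}$ and $Z_c$, both of which are bounded in $L^4$. The convergence therefore holds in $L^2$. Since
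$$\Big|\log\sum_cE_{c,1}/Z_c-\log\sum_cE_{c,1}+\frac{\tau^2}2\Big|\le\max_c\Big|\log Z_c-\frac{\tau^2}2\Big|,$$
the variance above converges to that of the logarithm of a Gamma$(R)$ variable. This equals $\sum_{n\ge R}n^{-2}<1/(R-1)$. Hence $v\le1/\{\tau^2(R-1)\}$ for large $m$, and Theorem 3 gives the displayed bound.

It remains to derive the equalities. In both asymptotic regimes $R=\Lambda^2/\tau^2\to\infty$, so $\tau\sqrt{R-1}\sim\Lambda$. For Theorem 2(b), take $y\to\infty$ with $y=o(\Lambda)$. For the fixed-$\alpha$ exponent, take $y=0$.

For the sum of errors, take $y=0$ and $\alpha_0=\bar\Phi\big(t/(2\tau\sqrt{R-1})\big)$. Then $\beta^*(\alpha_0)\ge\alpha_0/3$ for large $S$. As $\beta^*$ is nonincreasing, $\alpha+\beta^*(\alpha)\ge\alpha_0/3$ for every $\alpha$. Finally, $\log\alpha_0\sim-L/(4\Lambda^2)$.

**Part (b).** The suspect queries each window once. We count the sampling randomness of these queries as part of the key, which only enlarges the class of tests.

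Let $\eta_s=(\xi_{s,1}-\xi_{s,2})/\sqrt2$, and let $X_s$ be the fraction of answers in state $s$ that equal token 1. By unbiasedness and independence of the keys, $RX_s$ is conditionally binomial with parameters $R$ and $P=(1+e^{-\sqrt2\tau\eta_s})^{-1}$. Put $a=\mathbb E[P(1-P)]$. Then $\mathbb E\operatorname{Var}(X_s\mid\xi_s)=a/R$, and Gaussian integration by parts gives $\mathbb E[\eta_sX_s]=\sqrt2\tau a$. So $v=1/(2\Lambda^2a)$.

Since
$$4P(1-P)=1-\tanh^2(\tau\eta_s/\sqrt2)\ge1-\tau^2\eta_s^2/2,$$
we have $a\ge(2-\tau^2)/8$. Therefore $v\le4/\{\Lambda^2(2-\tau^2)\}$, and Theorem 3 applies. $\square$

### B.4 Proof of Theorem 7

**Part (a).** Criterion (2) satisfies (6) with $t=\sqrt{\epsilon m^{j+1}}$. Take $\lambda=1/\Lambda$ in Theorem 5. As $\Lambda\ge\tau$, the bound (7) is at most $Ce^{-t/\Lambda}$, where $C$ depends only on $\alpha$ and $\tau$. For $k\le2j$,
$$t/\Lambda=\tau^{-1}\sqrt\epsilon\,m^{(2j+1-k)/2}\to\infty.$$

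**Part (b).** Let $\xi^\circ$ be $\xi$ with its mean removed within each state. Then $\mathbb E\|\xi-\xi^\circ\|^2=d/m$. By Section B.3, the suspect can compute
$$\hat\xi_{s,\omega}=\frac1{R\tau}\sum_{c:s(c)=s}\Big(V_{c,\omega}-\frac1m\sum_{\omega'}V_{c,\omega'}\Big).$$
A Gumbel variable has variance $\pi^2/6$, so
$$\mathbb E\|\hat\xi-\xi^\circ\|^2\le\frac{\pi^2d}{6R\tau^2}. \tag{12}$$

Fix a rational $a>0$ with $4a^2<1-\epsilon$. The suspect draws an independent $Z\sim N(0,I_d)$ and outputs $\hat\xi+aZ$ rounded to the lattice $a\mathbb Z^d$. If $k>j$, then (12) is $o(d)$. With probability tending to one, $\|q-\xi\|\le2a\sqrt d$, while $\|\xi\|^2/d\to1$ in probability. So (2) holds with probability tending to one.

If $k\ge2j+2$, then (12) tends to zero. Let $q^\circ$ be the rounding of $\xi^\circ+aZ$, which satisfies $\mathcal H_0$. Given $(\xi,\zeta)$, the total variation distance between the laws of $q$ and $q^\circ$ is at most $\|\hat\xi-\xi^\circ\|/a$. Every level-$\alpha$ test therefore rejects with probability at most $\alpha+o(1)$, which gives $\beta^*(\alpha)\ge1-\alpha-o(1)$. The constant test $\psi=\alpha$ gives $\beta^*(\alpha)\le1-\alpha$. $\square$

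## Appendix C. Proof for the Red-green-list Watermark in Section 5

### C.1 Proof of Theorem 8

By repeating one query in each window, the suspect learns the watermarked NTP distribution there almost surely. The model $P_\xi$ is determined by the contrasts $\Delta_{s,\omega}=\tau(\xi_{s,\omega}-\xi_{s,1})$ for $\omega\ge2$, of which there are fewer than $d$.

Suppose first that $\delta=\infty$. If tokens $\omega$ and 1 are both green in some window of state $s$, their log-odds in that window, less the known base log-odds, equals $\Delta_{s,\omega}$. This happens independently in each window with probability
$$\frac{\gamma(\gamma m-1)}{m-1}\ge\frac{\gamma^2}2.$$

Suppose next that $\delta<\infty$. In every window $c$ of state $s$, the same log-odds reveals
$$\Delta_{s,\omega}+\delta\big(\mathbf 1\{\omega\in D_c\}-\mathbf 1\{1\in D_c\}\big).$$
Each of the offsets $+\delta$ and $-\delta$ occurs in a given window with probability at least $\gamma(1-\gamma)$. When both occur among the $R$ windows, $\Delta_{s,\omega}$ is the midpoint of the largest and smallest observed values.

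In either case, a union bound shows that all contrasts are recovered except with probability at most $2de^{-a_\gamma R}$. The suspect runs the given procedure on its recovered model. Outside the exceptional event, its output agrees with the output $q^\circ$ of that procedure on $P_\xi$, run with the same internal randomness. Since $q^\circ$ is independent of $\zeta$ given $\xi$, every level-$\alpha$ test satisfies
$$\mathbb E\big[\mathbf 1\{\xi\in A_{q^\circ}\}\{1-\psi(q^\circ,\xi,\zeta)\}\big]\ge(1-\alpha)p_0.$$
This proves the bound on $\beta^*(\alpha)$.

For the last claim, $k\ge j+1$ gives $R\ge m$, so $de^{-a_\gamma R}\to0$. The model $P_\xi$ determines $\xi^\circ$, and a fine rounding of $\xi^\circ$ meets (2) with probability $p_0\to1$. $\square$
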